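\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Alg}{Algorithm}
\newtheorem{Rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Direct Proof of Throughput Optimality for VIP Forwarding and Caching in Named Data Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Named data networks serve requests with both links and caches. The Virtual Interest Packet (VIP) algorithm of Yeh, Ho, Cui, Liu, Burd and Leong controls the two resources together, and their main theorem states that it is throughput optimal in the virtual plane: for bounded i.i.d.\ arrivals whose rates lie inside the stability region with margin $\epsilon$, the time average of the expected total VIP count is at most an explicit constant divided by $\epsilon$. Existing proofs first characterize the stability region and then construct a randomized policy for comparison. We give a short, self-contained proof which does neither. Conservation of VIPs shows that no sustainable demand, under any fixed weighting of the queues, exceeds the largest weighted service available in one slot. The algorithm attains this largest service when the weights are the VIP counts, and a telescoping sum completes the proof. We obtain the original constant at every finite horizon, for symmetric or asymmetric link capacities.
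\end{abstract}

\section{Introduction}

In Named Data Networking (NDN)~\cite{Jacobson}, a user requests content by name. The request travels as an Interest Packet until it meets a copy of the content, at the source or in a cache, and a Data Packet returns along the same links. The demand that such a network can carry therefore depends jointly on where requests are sent and on what is cached.

Yeh et al.~\cite{VIP} study this joint problem in a virtual plane, where demand is recorded by counters of \emph{Virtual Interest Packets} (VIPs). Their algorithm forwards VIPs by backpressure and caches the objects with the largest counts. Their main theorem~\cite[Theorem~2]{VIP} bounds the time-average expected VIP count for bounded i.i.d.\ arrivals with rates strictly inside the stability region.

The proof in~\cite{VIP} rests on a separate characterization of that region. A stabilizing policy is averaged over time to produce flow variables, together with a storage variable for every possible content of every cache. These variables are turned into a stationary randomized policy. The algorithm is compared with that policy in a Lyapunov drift calculation, and a drift lemma is then invoked.

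Our observation is that the randomized policy serves only to establish one scalar inequality, and that this inequality follows directly from the definition of stability. Assign a fixed weight to each queue. If weighted VIPs arrive faster than any single action can remove them, then the weighted backlog diverges under every policy. This holds for all nonnegative weights, so it holds when the weights are the current VIP counts of the algorithm. For those weights, the algorithm selects the best action.

The resulting proof consists of two telescoping sums, one linear and one quadratic. It uses no flow or storage variables, no convex hull or separation theorem, no limit of averaged actions, and no comparison policy. It cites no result from~\cite{VIP} or from the theory of queueing networks. It also settles a point about the constant: when link capacities are asymmetric, the calculation in~\cite{VIP} gives the stated constant with two quantities exchanged. We prove the bound with either constant (Remark~\ref{rem:constant}).

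Section~\ref{sec:model} describes the network, and Section~\ref{sec:vip} the VIP queues. Section~\ref{sec:control} presents the algorithm and the two theorems. The complete proofs are in Appendices A and B.

Backpressure and its quadratic Lyapunov function are due to Tassiulas and Ephremides~\cite{TE}. The standard route to explicit backlog bounds passes through stationary randomized policies~\cite{GNT,Neely}, and our squaring step is the usual one from~\cite{GNT}. The extensions of the VIP algorithm in~\cite{Cui,Mutlu} likewise start from a flow description of the stability region. In~\cite{Universal}, the drift is instead compared along sample paths with a lookahead policy.

The works closest to ours use weighted inequalities in the analysis of max-weight rules. For packet switches, such inequalities describe the stability region in the work of Ross and Bambos~\cite{RB}. A weighted backlog is also the classical means of proving instability, once a separating hyperplane has supplied the weights; see~\cite{WX}. Huang and Neely~\cite{HN} bound the drift by a Lagrangian dual function. They relate this function to stable policies through Carath\'eodory's theorem and strong duality, and their backlog bound assumes a randomized policy with slack. Liang, Tang and Xu~\cite{LTX} analyze a generalized switch through the support function of its capacity region, and appeal to classical theory to identify that region with the stability region. Thus neither the weighted inequality nor the quadratic sum is new in itself. Our contribution is to connect them directly for the multi-hop caching network, so that the stability region never has to be determined.

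\section{Network Model}\label{sec:model}

We use the model of~\cite{VIP}. The network is a directed graph $(\mathcal N,\mathcal L)$ with $N$ nodes, in which every link has a reverse link. Link $(a,b)$ has capacity $C_{ab}>0$, and we set $C_{ab}=0$ for $(a,b)\notin\mathcal L$. There is a set $\mathcal K$ of $K$ objects, each of size $z$. Object $k$ has a source $src(k)$, and its requests may use the links in $\mathcal L^k\subseteq\mathcal L$. Node $n$ has a cache of size $L_n$, which can produce up to $r_n$ copies of each cached object per time slot.

An \emph{action} $x=(\mu,s)$ consists of forwarding rates $\mu^k_{ab}\ge0$ and caching states $s^k_n\in\{0,1\}$. It is \emph{feasible} if, for all links, nodes and objects,
\begin{align}
&\sum_k\mu^k_{ab}\le C_{ba}/z,\qquad \mu^k_{ab}=0\ \text{ if }(a,b)\notin\mathcal L^k,\label{eq:link}\\
&\sum_k s^k_n\le L_n/z.\label{eq:cache}
\end{align}
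The reverse capacity appears in~\eqref{eq:link} because data travel against the direction of the requests. The \emph{net service} that $x$ offers to object $k$ at node $n$ is
\begin{equation}
D^k_n(x)\triangleq\sum_b\mu^k_{nb}-\sum_a\mu^k_{an}+r_ns^k_n.\label{eq:D}
\end{equation}
Bold symbols denote vectors indexed by $(n,k)$, and $\mathbf w\cdot\mathbf v=\sum_{n,k}w^k_nv^k_n$.

\section{Virtual Interest Packets}\label{sec:vip}

Let $V^k_n(t)\ge0$ be the VIP count for object $k$ at node $n$ at the start of slot $t=1,2,\ldots$. The queues start empty, and $V^k_{src(k)}(t)=0$ for all $t$. During slot $t$, a policy applies a feasible action $x(t)=(\mu(t),s(t))$, and $A^k_n(t)\ge 0$ new VIPs arrive. For $n\ne src(k)$, the counts satisfy
\begin{align}
V^k_n(t+1)\le\Big(&\Big(V^k_n(t)-\sum_b\mu^k_{nb}(t)\Big)^++A^k_n(t)\nonumber\\
&+\sum_a\mu^k_{an}(t)-r_ns^k_n(t)\Big)^+,\label{eq:upper}
\end{align}
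where $(y)^+=\max(y,0)$.

The numbers $\nu^k_{ab}(t)\in[0,\mu^k_{ab}(t)]$ of VIPs actually transmitted may fall short of the allocated rates. Hence $\hat x(t)\triangleq(\nu(t),s(t))$ is also a feasible action. Away from the source, a VIP leaves its queue only by being transmitted or by being served from the cache. So, for $n\neq src(k)$,
\begin{equation}
V^k_n(t+1)\ge V^k_n(t)+A^k_n(t)-D^k_n(\hat x(t)).\label{eq:lower}
\end{equation}
This conservation law is part of the model, and is used as such in~\cite[Appendix~A]{VIP}.\footnote{Inequality~\eqref{eq:upper} alone would allow every VIP to be discarded. If the counters are instead defined by equality in~\eqref{eq:upper}, then~\eqref{eq:lower} holds with $\nu=\mu$, and our proofs apply unchanged.}

\section{Throughput Optimal VIP Control}\label{sec:control}

The following is Algorithm~1 of~\cite{VIP}. Ties are broken arbitrarily.

\begin{Alg}\label{alg}
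In slot $t$, choose $x(t)$ from $\mathbf V(t)$ as follows.

\textbf{Forwarding}: On each link $(a,b)$, find an object $k$ which maximizes $V^k_a(t)-V^k_b(t)$ among those with $(a,b)\in\mathcal L^k$. If this difference is positive, set $\mu^k_{ab}(t)=C_{ba}/z$. Set all other rates to zero.

\textbf{Caching}: At each node $n$, maximize $\sum_kV^k_n(t)s^k_n$ subject to~\eqref{eq:cache}.
\end{Alg}

Call $\mathbf w$ a \emph{weight vector} if it is nonnegative and $w^k_{src(k)}=0$ for all $k$. In particular, $\mathbf V(t)$ is always a weight vector. The largest weighted service available in one slot is
\[
H(\mathbf w)\triangleq\max_{x\text{ feasible}}\mathbf w\cdot\mathbf D(x).
\]
Collecting the terms of~\eqref{eq:D} by link gives
\[
\mathbf w\cdot\mathbf D(x)=\sum_{(a,b)\in\mathcal L}\sum_k\mu^k_{ab}(w^k_a-w^k_b)+\sum_nr_n\sum_kw^k_ns^k_n.
\]
Each constraint in~\eqref{eq:link}--\eqref{eq:cache} involves only one link or one node. For $\mathbf w=\mathbf V(t)$, Algorithm~\ref{alg} maximizes the contribution of every link and every node. Its action therefore satisfies
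\begin{equation}
\mathbf V(t)\cdot\mathbf D(x(t))=H(\mathbf V(t)).\label{eq:max}
\end{equation}

\subsection{VIP Stability Region}

As in~\cite{VIP}, the queue $(n,k)$ is \emph{stable} if, almost surely,
\begin{equation}
\lim_{\xi\to\infty}\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t 1_{[V^k_n(\tau)>\xi]}=0.\label{eq:stable}
\end{equation}
The \emph{stability region} $\Lambda$ is the closure of the set of long-term arrival rate vectors $\boldsymbol\rho=\lim_{t\to\infty}\frac1t\sum_{\tau=1}^t\mathbf A(\tau)$ for which some feasible policy makes every queue stable. We need just one property of this set.

\begin{Thm}[Weighted Demand Bound]\label{thm:demand}
If $\boldsymbol\rho\in\Lambda$, then
\begin{equation}
\mathbf w\cdot\boldsymbol\rho\le H(\mathbf w)\quad\text{for every weight vector }\mathbf w.\label{eq:demand}
\end{equation}
\end{Thm}
\begin{proof}
See Appendix A.
\end{proof}

One may read $w^k_n$ as the price of holding a VIP for object $k$ at node $n$. Arrivals add value at rate $\mathbf w\cdot\boldsymbol\rho$, while links and caches together remove at most $H(\mathbf w)$ per slot. The inequality mentions no policy, and so it can be applied at any state that Algorithm~\ref{alg} reaches.

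\begin{Rem}
In~\cite[Theorem~1]{VIP}, $\Lambda$ is also described by flow and storage variables. We neither use nor reprove that description. If it is taken as the definition of $\Lambda$, then~\eqref{eq:demand} is immediate. Indeed, the description requires $\rho^k_n$, for all $n\ne src(k)$, to be at most the $(n,k)$ entry of one convex combination of vectors $\mathbf D(x)$ with $x$ feasible, and each of these has $\mathbf w\cdot\mathbf D(x)\le H(\mathbf w)$. The next theorem thus holds under either definition.
\end{Rem}

\subsection{Throughput Optimality}

Assume now that the vectors $\mathbf A(t)$ are i.i.d.\ over $t$, with mean $\boldsymbol\lambda$ and with $A^k_n(t)\le A^k_{n,\max}$. The state $\mathbf V(t)$ depends only on earlier arrivals and on any independent randomization, so it is independent of $\mathbf A(t)$. In~\cite{VIP}, the arrivals at different queues are also assumed to be independent of each other; we do not need this. The constants of~\cite{VIP} are
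\begin{align*}
\mu^{in}_{n,\max}&\triangleq\sum_aC_{an}/z, & \mu^{out}_{n,\max}&\triangleq\sum_bC_{nb}/z,\\
A_{n,\max}&\triangleq\sum_kA^k_{n,\max}, & r_{n,\max}&\triangleq Kr_n,
\end{align*}
and
\begin{align*}
B\triangleq\frac1{2N}\sum_n\Big(&(\mu^{out}_{n,\max})^2+2\mu^{out}_{n,\max}r_{n,\max}\\
&+(A_{n,\max}+\mu^{in}_{n,\max}+r_{n,\max})^2\Big).
\end{align*}

\begin{Thm}[Throughput Optimality]\label{thm:main}
Let the arrivals be bounded and i.i.d.\ as above. Suppose that $\boldsymbol\lambda+\boldsymbol\epsilon\in\Lambda$, where $\epsilon\triangleq\min_{n,k}\epsilon^k_n>0$. Then under Algorithm~\ref{alg}, for every $t\ge1$,
\begin{equation}
\frac1t\sum_{\tau=1}^t\sum_{n\in\mathcal N,k\in\mathcal K}\mathbb E[V^k_n(\tau)]\le\frac{NB}{\epsilon}.\label{eq:main}
\end{equation}
\end{Thm}
\begin{proof}
See Appendix B.
\end{proof}

Taking the limit superior in~\eqref{eq:main} gives Theorem~2 of~\cite{VIP}.

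\begin{Rem}\label{rem:constant}
By~\eqref{eq:link}, the VIP rate \emph{leaving} node $n$ is at most $\mu^{in}_{n,\max}$, and the rate \emph{entering} it is at most $\mu^{out}_{n,\max}$. The calculation in~\cite[Appendix~B]{VIP} uses these bounds the other way round. This is harmless for symmetric capacities, but in general that calculation yields $B$ with the two quantities exchanged. Our proof gives $B$ as stated, by counting the shortfall $A^k_{n,\max}-A^k_n(t)$ of the arrivals as extra service. The same lines also give the exchanged constant, as noted after the proof.
\end{Rem}

\section{Conclusion}

For bounded i.i.d.\ arrivals, the throughput optimality theorem for VIP forwarding and caching follows from two weighted sums. Fixed weights, applied to a stable system, bound the demand by $H$. Weights equal to the VIP counts, applied to the algorithm, turn this into a bound on the backlog. No description of the stability region is needed between the two steps.

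\begin{thebibliography}{99}

\bibitem{Jacobson}
V.~Jacobson, D.~K. Smetters, J.~D. Thornton, M.~F. Plass, N.~H. Briggs, and R.~L. Braynard, ``Networking named content,'' in \emph{Proc. ACM CoNEXT}, 2009, pp.~1--12.

\bibitem{VIP}
E.~Yeh, T.~Ho, Y.~Cui, R.~Liu, M.~Burd, and D.~Leong, ``Forwarding, caching and congestion control in named data networks,'' arXiv:1310.5569, 2013.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, no.~12, pp.~1936--1948, 1992.

\bibitem{GNT}
L.~Georgiadis, M.~J. Neely, and L.~Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Foundations and Trends in Networking}, vol.~1, no.~1, pp.~1--144, 2006.

\bibitem{Neely}
M.~J. Neely, ``Stability and capacity regions for discrete time queueing networks,'' arXiv:1003.3396, 2010.

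\bibitem{Cui}
Y.~Cui, F.~Lai, E.~Yeh, and R.~Liu, ``Enhanced VIP algorithms for forwarding, caching, and congestion control in named data networks,'' arXiv:1607.03270, 2016.

\bibitem{Mutlu}
F.~V. Mutlu and E.~Yeh, ``Cost-aware joint caching and forwarding in networks with heterogeneous cache resources,'' arXiv:2310.07243, 2023.

\bibitem{Universal}
M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' arXiv:1001.0960, 2010.

\bibitem{RB}
K.~Ross and N.~Bambos, ``Projective cone scheduling (PCS) algorithms for packet switches of maximal throughput,'' \emph{IEEE/ACM Trans. Networking}, vol.~17, no.~3, 2009.

\bibitem{WX}
N.~Walton and K.~Xu, ``Learning and information in stochastic networks and queues,'' arXiv:2105.08769, 2021.

\bibitem{HN}
L.~Huang and M.~J. Neely, ``Max-weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics,'' arXiv:1008.0200, 2010.

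\bibitem{LTX}
H.~Liang, C.~Tang, and Y.~Xu, ``Finite-time queue peak laws in stochastic networks: Logarithmic scaling after geometric thresholds,'' arXiv:2606.18218, 2026.

\end{thebibliography}

\section*{Appendix A: Proof of Theorem~\ref{thm:demand}}

Inequality~\eqref{eq:demand} is preserved under limits of $\boldsymbol\rho$, so we may assume that some policy stabilizes $\boldsymbol\rho$. Fix one sample path on which the arrival averages converge to $\boldsymbol\rho$ and~\eqref{eq:stable} holds for every queue. Choose $\xi$ so large that each of the $NK$ limits superior in~\eqref{eq:stable} is less than $1/(NK)$. Then there are infinitely many $t$ for which all entries of $\mathbf V(t+1)$ are at most $\xi$.

Multiply~\eqref{eq:lower} by $w^k_n$, and sum over the queues and the first $t$ slots. Since every $\hat x(\tau)$ is feasible,
\[
\sum_{\tau=1}^t\mathbf w\cdot\mathbf A(\tau)\le tH(\mathbf w)+\mathbf w\cdot\mathbf V(t+1).
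\]
Divide by $t$, and let $t\to\infty$ along the times just found. \hfill$\square$

\section*{Appendix B: Proof of Theorem~\ref{thm:main}}

Fix a slot $t$ and a queue $(n,k)$ with $n\ne src(k)$. Write $v=V^k_n(t)$, $v'=V^k_n(t+1)$, $A=A^k_n(t)$, $D=D^k_n(x(t))$ and $c=A^k_{n,\max}$. Put
\[
u=\sum_b\mu^k_{nb}(t)+r_ns^k_n(t)+c-A,\qquad y=\sum_a\mu^k_{an}(t).
\]
Then $u,y\ge0$ and $u-y=D+c-A$. The right side of~\eqref{eq:upper} is the largest of $v-u+y+c$, $A+y-r_ns^k_n(t)$ and $0$. The last two are at most $y+c$, so
\begin{equation}
(v'-c)^+\le(v-u)^++y.\label{eq:step}
\end{equation}
Squaring, and using $(v-u)^+\le v$ in the cross term, we get
\begin{align}
\big((v'-c)^+\big)^2&\le(v-u)^2+2vy+y^2\nonumber\\
&=v^2-2cv+2v(A-D)+u^2+y^2\nonumber\\
&\le\big((v-c)^+\big)^2+2v(A-D)+u^2+y^2.\label{eq:square}
\end{align}
The last step holds because $v^2-2cv$ is at most $(v-c)^2$, and is nonpositive when $v\le c$.

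By~\eqref{eq:link}, the values of $u$ at node $n$ sum over $k$ to at most $A_{n,\max}+\mu^{in}_{n,\max}+r_{n,\max}$, and the values of $y$ sum to at most $\mu^{out}_{n,\max}$. Hence the terms $u^2+y^2$ sum over all queues to at most $2NB$. Let
\[
\Phi(t)\triangleq\sum_{n,k}\big((V^k_n(t)-A^k_{n,\max})^+\big)^2.
\]
The source queues contribute nothing to $\Phi$ or to the inner products below. Summing~\eqref{eq:square}, and then applying~\eqref{eq:max} and Theorem~\ref{thm:demand} with $\mathbf w=\mathbf V(t)$ and $\boldsymbol\rho=\boldsymbol\lambda+\boldsymbol\epsilon$, gives
\begin{align*}
\Phi(t+1)-\Phi(t)&\le2NB+2\mathbf V(t)\cdot\mathbf A(t)-2H(\mathbf V(t))\\
&\le2NB+2\mathbf V(t)\cdot\big(\mathbf A(t)-\boldsymbol\lambda-\boldsymbol\epsilon\big).
\end{align*}
For fixed $t$, all of these quantities are bounded by~\eqref{eq:upper}, and $\mathbb E[\mathbf V(t)\cdot(\mathbf A(t)-\boldsymbol\lambda)]=0$ by independence. Take expectations and sum over the first $t$ slots. Since $\Phi(1)=0$ and $\Phi(t+1)\ge0$,
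\[
\sum_{\tau=1}^t\mathbb E[\boldsymbol\epsilon\cdot\mathbf V(\tau)]\le tNB,
\]
which implies~\eqref{eq:main}. \hfill$\square$

\medskip
To obtain the exchanged constant of Remark~\ref{rem:constant}, take $c=0$, $u=\sum_b\mu^k_{nb}(t)+r_ns^k_n(t)$ and $y=A+\sum_a\mu^k_{an}(t)$, and let $\Phi(t)=\sum_{n,k}V^k_n(t)^2$. Then $u-y=D-A$, and~\eqref{eq:step} and~\eqref{eq:square} still hold. The terms $u^2+y^2$ at node $n$ now sum to at most
\[
(\mu^{in}_{n,\max}+r_{n,\max})^2+(A_{n,\max}+\mu^{out}_{n,\max})^2.
\]
This is at most the $n$th summand of $2NB$ with $\mu^{in}_{n,\max}$ and $\mu^{out}_{n,\max}$ exchanged, and the rest of the proof is the same.

\end{document}
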